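# Natural Price Adjustment Clears Succinct Economies in Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A price-adjustment process is *natural* if each price depends only on the history of its own market. Known polynomial bounds for such processes need a stability property, such as gross substitutes or the weak axiom, or a hypothesis about the path the prices take. We show that a short description of the economy is enough.

For any family of $N$ economies with $m$ commodities and continuous excess demand, we construct a deterministic natural process that is at an $\varepsilon$-Walrasian equilibrium in all but $m\log_2N$ rounds. The sellers know the family but not the economy, and each sees only a three-valued signal of her own excess demand. For $N\ge m^{12}$, the bound is optimal up to a constant among natural processes with three-valued signals. A version for continuous families reaches an $\varepsilon$-equilibrium in $O(nm^2\log(nm/\varepsilon))$ rounds in every exchange economy with $n$ Leontief consumers or CES consumers of bounded elasticity, although these economies include PPAD-hard classes.

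We also prove that tâtonnement itself drives all shortages to zero, with a polynomial bound, if each seller responds to her Bayesian forecast of her own excess demand. This holds in every economy to which the sellers' common prior gives positive probability. All bounds count rounds of price adjustment, not computation between rounds.

## 1 Introduction

Walras proposed that markets find their equilibrium by *tâtonnement*: a price rises when its commodity is short and falls when it is in surplus. Much of the appeal of this story lies in how little it asks the participants to observe. The seller of a commodity watches her own market and no other. Processes with this information structure are called *natural*.

Continuous-time tâtonnement is stable under gross substitutes and under the weak axiom of revealed preference [1], but Scarf [21] showed that it can cycle. Smale [22] restored convergence by using the Jacobian of excess demand, which no single seller observes. Saari and Simon [20] showed that most of this information is indispensable for the mechanisms they study.

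Computer scientists then asked how many rounds are needed. Polynomial bounds are known under weak gross substitutes [7, 9] and in several classes of Fisher markets [6]. In contrast, Papadimitriou and Yannakakis [18] proved that no process, natural or not, approximately clears all economies in polynomially many rounds.

Goktas, Chura, Guneri and Greenwald [11] set out to bridge these results. They let prices range over the unit box, where Walras' law makes the zero vector a Minty solution of the associated variational inequality (VI). Their natural process, mirror extratâtonnement, needs polynomially many rounds in any balanced economy, *provided* that excess demand is Bregman continuous along the path the process generates. They observe fast convergence in large Leontief and CES economies, and they ask for a convergence condition that can be checked in advance.

A basic question thus remains. Does *any* natural process approximately clear all Leontief economies, or all CES economies, in polynomially many rounds? We show that one does. The same holds for every family of economies with short descriptions.

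### 1.1 A Forecasting Framework for Walrasian Economies

Extratâtonnement predicts excess demand by its most recent value, and the pathwise hypothesis says that this prediction is good. We replace it with predictions whose quality can be proved.

A central auctioneer could make such predictions by a familiar method. She would post an equilibrium of the "median" economy among those consistent with her data, and discard half of them after each failure. A seller cannot do this. She does not see the other prices, so she does not know at which point excess demand was evaluated. Those prices depend on observations that she has not seen either.

We resolve this circularity with one fixed point per round, taken over all sellers and all of their possible private histories at once. At this fixed point, every seller posts her median market-clearing price, given what the others would post in each economy that she still considers possible. Whenever her market fails to clear, she can discard half of these economies. The sellers need not ever agree on which economy they inhabit.

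### 1.2 Technical Contributions

**Variational inequalities.** For any countable family of continuous operators on a box, we give a method in which each coordinate sees only a three-valued signal of its own component. On an operator with a $b$-bit description, it misses an approximate strong solution in at most $mb$ rounds (Theorem 3.2). A deterministic choice of signal thresholds extends this, up to a factor of two and an arbitrarily small fraction of the rounds, to operators that are only close to the family (Theorem 3.3).

**Walrasian economies.** The same bounds hold for natural price adjustment, with no stability or Lipschitz assumption (Theorem 4.2). For Leontief and CES exchange economies with real parameters and elasticities at most $S$, the number of rounds is polynomial in $n$, $m$, $\log(2+S)$ and $\log(1/\varepsilon)$. The dependence on $n$ can be removed at the cost of polynomial dependence on $1/\varepsilon$ (Corollary 4.3). For signals of constant size, the factor $m$ is necessary (Theorem 4.4).

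We then show that the ordinary tâtonnement update, applied to Bayesian forecasts, has square-summable shortages in every economy in the support of a countable prior (Theorem 4.5). This proof uses the zero Minty solution of [11]. Finally, for the Scarf economy, we prove the pathwise hypothesis of [11] for the Euclidean kernel, small steps, and positive initial prices of norm below one (Proposition 4.6).

Related work is discussed in Appendix A. Proofs are in Appendices B and C.

## 2 Preliminaries

**Notation.** We write $\log$ for $\log_2$, $\|\cdot\|$ for the Euclidean norm, $u_+$ for the positive part of $u$, and $\operatorname{clip}_{[a,b]}$ for coordinatewise projection onto $[a,b]$. Superscripts $t$ index rounds. For $a>0$, the *signal* $\operatorname{sgn}_a(u)$ is $+$ if $u>a$, is $-$ if $u<-a$, and is $0$ otherwise.

**Models and priors.** A *model* is a continuous map $\theta:(0,1]^m\to\mathbb R^m$. A *prior* is a positive function $\pi$ on a finite or countable set $\Theta$ of models, with $\sum_\theta\pi(\theta)\le1$. The *description length* of $\theta$ is
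$$H(\theta)=\log\frac1{\pi(\theta)}.$$
The uniform prior on $N$ models gives $H=\log N$. If models are written in a prefix-free binary code, Kraft's inequality lets us take $H(\theta)$ to be the length of the codeword of $\theta$.

**Natural methods.** A method generates points $x^1,x^2,\dots$ and observes $f(x^1),f(x^2),\dots$ for an unknown map $f$. It is *natural* if $x_j^t$ is a function of $t$ and $(x_j^\tau,f_j(x^\tau))_{\tau<t}$ alone. It is *sign-based* if $x_j^t$ is a function of $t$ and the signals $\operatorname{sgn}_{a_j^\tau}(f_j(x^\tau))$ for $\tau<t$, where the thresholds $a_j^\tau$ are fixed in advance. Every sign-based method is natural. As in [11, 18], we measure cost by the number of evaluations of $f$.

## 3 Variational Inequalities

### 3.1 Solution Concepts

For $\delta\in(0,1)$, let $X_\delta=[\delta,1]^m$. A point $x\in X_\delta$ is an *$\varepsilon$-strong solution* of the VI $(X_\delta,-f)$ if $f(x)\cdot(y-x)\le\varepsilon$ for all $y\in X_\delta$.

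Fix thresholds $a_j\le\delta$. We say that coordinate $j$ *complains* at $x$ if its signal is $+$ and $x_j<1$, or if its signal is $-$ and $x_j>\delta$. A coordinate that does not complain has $f_j(x)(y_j-x_j)\le\delta$ for every $y_j\in[\delta,1]$. Therefore
$$\text{if no coordinate complains, then $x$ is an $m\delta$-strong solution.}\tag{1}$$

### 3.2 The Decentralized Halving Method

At the start of round $t$, the *private history* of coordinate $j$ is its string of signals $h_j\in\{+,0,-\}^{t-1}$. A *history* is a profile $h=(h_1,\dots,h_m)$. A *table* $q$ assigns a number $q(j,h_j)$ to each coordinate and private history. It determines the point
$$q[h]=\big(q(1,h_1),\dots,q(m,h_m)\big).$$

The method keeps a weight on each pair consisting of a model and a history. For a tolerance $\nu\in[0,1/4]$, let $\ell(s\mid s')$ equal $1-2\nu$ if the signals $s$ and $s'$ agree, and $\nu$ otherwise. Thus $\sum_s\ell(s\mid s')=1$.

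> **Algorithm 1 (Decentralized halving).**
> **Input:** a prior $\pi$, floors $\delta_t\in(0,1)$, and a tolerance $\nu$.
>
> **Design, without access to $f$.** Set $w^1(\theta,\emptyset)=\pi(\theta)$. For $t=1,2,\dots$:
>
> 1. For a table $q$ with entries in $[\delta_t,1]$, define
> $$G_q(j,h_j)=\sum_{\theta}\sum_{h_{-j}}w^t(\theta,h)\,\operatorname{clip}_{[-1,1]}\!\left(\frac{2\,\theta_j(q[h])}{\delta_t}\right).$$
> Choose a table $q^t$ with $q^t=\operatorname{clip}_{[\delta_t,1]}(q^t+G_{q^t})$.
> 2. Choose thresholds $a_j^t\in[\delta_t/2,\delta_t]$.
> 3. For each $\theta$, each $h$, and each profile $s$ of new signals, set
> $$w^{t+1}(\theta,hs)=w^t(\theta,h)\prod_{j=1}^m\ell\Big(s_j\;\Big|\;\operatorname{sgn}_{a_j^t}\big(\theta_j(q^t[h])\big)\Big).$$
>
> **Execution.** In round $t$, coordinate $j$ plays $q^t(j,h_j)$ and appends its signal to $h_j$.

The tables and thresholds do not depend on $f$, so the method is deterministic and sign-based. Let
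$$W_j^t(h_j)=\sum_{\theta}\sum_{h_{-j}}w^t(\theta,h)$$
be the total weight of everything that coordinate $j$ considers possible.

**Lemma 3.1 (Halving).** *The table in Step 1 exists. Along any sequence of signals, $W_j^t$ never increases, and it falls by at least half in every round in which $j$ complains.*

### 3.3 Convergence

**Theorem 3.2 (Operators in the family).** *Run Algorithm 1 with $\nu=0$ and any floors and thresholds. If $f\in\Theta$, then each coordinate complains at most $H(f)$ times over the infinite run. Hence $x^t$ is an $m\delta_t$-strong solution of $(X_{\delta_t},-f)$ in all but at most $mH(f)$ rounds.*

Passing to a continuum of operators takes more than a covering argument. A tiny error in the model can flip one signal, after which all coordinates may follow different paths. A positive $\nu$ lets the coordinates allow for such flips, but each flip costs all of them some weight. We choose the thresholds so that flips are rare along every possible run.

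**Theorem 3.3 (Operators near the family).** *Let $\delta,\gamma\in(0,1)$ and $\xi=\gamma^2\delta/(200m^4)$. For every prior, there are a tolerance and thresholds for which Algorithm 1, with $\delta_t=\delta$, has the following property. If $\|f(x)-\theta(x)\|_\infty\le\xi$ on $X_\delta$ for some $\theta\in\Theta$, then for every $T$, at most*
$$2mH(\theta)+\gamma T$$
*of the first $T$ iterates fail to be $m\delta$-strong solutions of $(X_\delta,-f)$.*

## 4 Walrasian Economies

An *economy* is a continuous excess demand function $z:\mathbb R^m_{++}\to\mathbb R^m$ that satisfies Walras' law $p\cdot z(p)=0$ and the bound $z_j(p)\ge-1$. The bound says that each commodity is measured in units of its total supply. As in [11], $p$ is an *$\varepsilon$-Walrasian equilibrium* if $z_j(p)\le\varepsilon$ for every $j$. The other requirement of [11], an approximate Walras' law, holds here automatically.

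### 4.1 Natural Price Adjustment

The next lemma adapts the box VI of [11]. The price floor keeps us away from the origin, where excess demand is undefined.

**Lemma 4.1.** *For any economy $z$, every $m\delta$-strong solution of $(X_\delta,-z)$ is a $2m\delta$-Walrasian equilibrium.*

Together with Section 3, this gives our main result.

**Theorem 4.2 (Natural price adjustment).** *Let $\pi$ be any prior.*

1. *For every sequence $\varepsilon_t\in(0,1)$, there is a deterministic sign-based process such that, in every economy $z\in\Theta$, the price vector $p^t$ is an $\varepsilon_t$-Walrasian equilibrium in all but at most $mH(z)$ rounds.*

2. *For all $\varepsilon,\gamma\in(0,1)$, there is a deterministic sign-based process with the following property. Suppose that an economy $z$ is within $\gamma^2\varepsilon/(400m^5)$ of some $\theta\in\Theta$, in the supremum norm on $[\varepsilon/(2m),1]^m$. Then for every $T$, at most $2mH(\theta)+\gamma T$ of the first $T$ price vectors fail to be $\varepsilon$-Walrasian equilibria.*

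In part 1, the number of exceptional rounds does not depend on the accuracy. Letting $\varepsilon_t\to0$ gives $z(p^t)_+\to0$. Thus, for any prefix-free encoding of economies, a single natural process handles all encoded economies with $m$ commodities, and it fails at most $mb$ times on an economy of $b$ bits.

In part 2, taking $\gamma=1/2$ gives an $\varepsilon$-equilibrium within $\lfloor4mH(\theta)\rfloor+1$ rounds. The sellers can also agree beforehand to freeze prices in a uniformly random round among the first $T\ge2mH(\theta)/\gamma$. The final prices are then an $\varepsilon$-equilibrium with probability at least $1-2\gamma$.

### 4.2 Leontief and CES Economies

In a *CES exchange economy*, consumer $i$ has an endowment $e_i\in\mathbb R_+^m$, weights $\alpha_i\in\mathbb R_+^m\setminus\{0\}$, and an elasticity of substitution $\sigma_i\ge0$. We normalize $\sum_ie_{ij}=1$. Excess demand is
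$$z_j(p)=\frac1{p_j}\sum_i(p\cdot e_i)\,s_{ij}(p)-1,\qquad s_{ij}(p)=\frac{\alpha_{ij}p_j^{1-\sigma_i}}{\sum_k\alpha_{ik}p_k^{1-\sigma_i}}.\tag{2}$$
Leontief consumers have $\sigma_i=0$, and Cobb–Douglas consumers have $\sigma_i=1$.

**Corollary 4.3.** *For all $n,m,S$ and $\varepsilon,\gamma\in(0,1)$, there is a deterministic sign-based process with the following property. In every CES exchange economy with $m$ commodities, at most $n$ consumers, and elasticities in $[0,S]$, and for every $T$, at most*
$$O\!\left(nm^2\log\frac{nm(2+S)}{\varepsilon\gamma}\right)+\gamma T$$
*of the first $T$ price vectors fail to be $\varepsilon$-Walrasian equilibria.*

*Another such process works for any number of consumers, with the first term replaced by a polynomial in $m$, $1/\varepsilon$, $1/\gamma$ and $\log(2+S)$.*

Endowments and weights are arbitrary nonnegative reals, and elasticities may differ across consumers.

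### 4.3 The Cost of Decentralization

A natural process has *$A$-valued signals* if each price depends only on the round and its seller's past signals, and each signal takes one of $A$ values. A signal may be any function of the seller's own history, including her current excess demand.

**Theorem 4.4 (Lower bound).** *Let $m\ge2$ be even and $N\ge m^{12}$. There are $N$ economies, each homogeneous of degree zero, with the following property. For every $A\ge2$, every deterministic natural process with $A$-valued signals needs more than*
$$\frac m2\left\lfloor\frac{\log N}{4\log A}\right\rfloor$$
*rounds to post a $\tfrac14$-Walrasian equilibrium in at least three quarters of these economies. A central auctioneer who sees the signs of excess demand needs at most $\lceil\log N\rceil+1$ rounds in all of them.*

### 4.4 Tâtonnement with Rational Expectations

Algorithm 1 may move prices abruptly. We now keep the gradual update of tâtonnement, and change only the quantity to which a seller responds.

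Fix a prior $\pi$, a step size $\eta\in(0,1]$, nonincreasing floors $\delta_t>0$ with $\sum_t\delta_t\le1$, and initial prices $p^0\in[\delta_1,1]^m$. Write $\bar\theta=\operatorname{clip}_{[-1,1]}(\theta)$, and let $p^t(\theta)$ be the prices posted in round $t$ when the true model is $\theta$.

Seller $j$ observes only $\lfloor\bar\theta_j(p^t(\theta))/\delta_t\rfloor$, which is her own truncated excess demand to precision $\delta_t$. Let $C_j^t(\theta)$ be the set of models that give her the same observations as $\theta$ before round $t$. *Rational-expectations tâtonnement* is the rule
$$p_j^t(\theta)=\operatorname{clip}_{[\delta_t,1]}\big(p_j^{t-1}(\theta)+\eta\,\hat z_j^t(\theta)\big),\qquad \hat z_j^t(\theta)=\frac{\sum_{\theta'\in C_j^t(\theta)}\pi(\theta')\,\bar\theta'_j(p^t(\theta'))}{\pi(C_j^t(\theta))}.\tag{3}$$
Each seller moves her price in proportion to the excess demand that she expects in the coming round.

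**Theorem 4.5 (Stability under rational expectations).** *System (3) has a solution, and every solution is a natural process. For every solution and every economy $z\in\Theta$, the prices $p^t=p^t(z)$ satisfy*
$$\sum_{t=1}^\infty\big\|\bar z(p^t)_+\big\|^2\le B:=\frac{2m}{\eta^2}+\frac{12m}{\eta}\Big(1+\ln\frac1{\pi(z)}\Big).$$
*Hence $z(p^t)_+\to0$, and for every $\varepsilon\in(0,1)$, all but at most $B/\varepsilon^2$ of the price vectors are $\varepsilon$-Walrasian equilibria.*

Two finite resources drive the proof. A forecast error uses up some of the seller's uncertainty. A correctly forecast price change lowers $\|p\|$, by Walras' law. When $\pi$ is a point mass, the theorem says that tâtonnement with one round of perfect foresight removes all shortages in any economy.

### 4.5 The Scarf Economy

In Scarf's example, the simple forecast used by extratâtonnement is already good enough. With indices modulo $3$, the excess demand is
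$$z_j(p)=\frac{p_j}{p_j+p_{j+1}}-\frac{p_j}{p_{j-1}+p_j}.$$

**Proposition 4.6.** *Let $p^0\in\mathbb R^3_{++}$ with $\|p^0\|<1$. For all sufficiently small $\eta>0$, the iterates*
$$q^t=p^t+\eta z(p^t),\qquad p^{t+1}=p^t+\eta z(q^t)$$
*stay in a compact subset of $(0,1)^3$ that does not depend on $\eta$. Moreover, $\sum_t\|z(p^t)\|^2\le2/\eta^2$, and $p^t$ converges to a positive multiple of $(1,1,1)$.*

These are the iterates of Euclidean extratâtonnement on the unit box. Since $z$ is Lipschitz on the compact set, the pathwise hypothesis of [11] holds for small $\eta$.

## 5 Discussion

**Rounds and computation.** The fixed point in round $t$ of Algorithm 1 has dimension $m3^{t-1}$, and we do not claim that it can be found efficiently. Some computational obstacle is to be expected, because equilibrium is PPAD-hard for Leontief and CES economies [8, 5]. Our results show that this hardness does not arise from limits on what the markets can observe. They are consistent with [18], where the economies are not required to have short descriptions.

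**What the sellers share.** The sellers have a common clock, prior and rule, all fixed before the economy is chosen. They exchange no messages and never see one another's prices.

**What converges.** Apart from Proposition 4.6, the guarantees concern excess demand. Prices may move among several equilibria, and the price level in Theorem 4.5 may tend to zero. Suppose, however, that $z$ is homogeneous of degree zero and that $\max_jz_j\to\infty$ at the boundary of the price simplex. Then $z(p^t)_+\to0$ implies that relative prices approach the set of exact equilibria.

## 6 Conclusion

Description length gives an ex-ante bound on the number of rounds that natural price adjustment needs, and this bound is polynomial for Leontief and CES economies. With Bayesian forecasts, tâtonnement obeys a bound of the same kind on the support of the prior. We leave two questions open. Can each seller's rule be computed in polynomial time with a PPAD oracle? Does Theorem 4.5 survive when sellers hold different priors?

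## References

1. K. Arrow and L. Hurwicz. On the stability of the competitive equilibrium, I. *Econometrica* 26, 1958. Part II, with H. Block, *Econometrica* 27, 1959.
2. Y. Babichenko. Completely uncoupled dynamics and Nash equilibria. *Games and Economic Behavior* 76, 2012.
3. X. Bei, J. Garg and M. Hoefer. Ascending-price algorithms for unknown markets. arXiv:1507.04925.
4. X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.
5. X. Chen, D. Paparas and M. Yannakakis. The complexity of non-monotone markets. arXiv:1211.4918.
6. Y. K. Cheung, R. Cole and N. Devanur. Tatonnement beyond gross substitutes? Gradient descent to the rescue. *STOC*, 2013.
7. B. Codenotti, B. McCune and K. Varadarajan. Market equilibrium via the excess demand function. *STOC*, 2005.
8. B. Codenotti, A. Saberi, K. Varadarajan and Y. Ye. Leontief economies encode nonzero sum two-player games. *SODA*, 2006.
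9. R. Cole and L. Fleischer. Fast-converging tatonnement algorithms for one-time and ongoing market problems. *STOC*, 2008.
10. D. Foster and H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics* 1, 2006.
11. D. Goktas, K. Chura, E. A. Guneri and A. Greenwald. Tractable general equilibrium. arXiv:2502.11449.
12. P. Goldberg and A. Roth. Bounds for the query complexity of approximate equilibria. *ACM Transactions on Economics and Computation* 4, 2016.
13. R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
14. J. Jordan. Bayesian learning in normal form games. *Games and Economic Behavior* 3, 1991.
15. E. Kalai and E. Lehrer. Rational learning leads to Nash equilibrium. *Econometrica* 61, 1993.
16. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.
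17. R. Paes Leme and S. C. Wong. Computing Walrasian equilibria: fast algorithms and structural properties. arXiv:1511.04032.
18. C. Papadimitriou and M. Yannakakis. An impossibility theorem for price-adjustment mechanisms. *PNAS* 107, 2010.
19. R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* 14, 1976.
20. D. Saari and C. Simon. Effective price mechanisms. *Econometrica* 46, 1978.
21. H. Scarf. Some examples of global instability of the competitive equilibrium. *International Economic Review* 1, 1960.
22. S. Smale. A convergent process of price adjustment and global Newton methods. *Journal of Mathematical Economics* 3, 1976.
23. R. Tourky and N. Yannelis. Invisible hand theorem at Walras's bourse. arXiv:2612.12276.

## Appendix A. Related Work

**Algorithms for Walrasian economies.** Centralized algorithms that use only aggregate demand are polynomial under weak gross substitutes [3] and for quasilinear buyers [17]. Tourky and Yannelis [23] give a rule for general economies in which a statistician fits a model to reports from all markets and posts its equilibrium. Their rule is centralized, and its guarantee is asymptotic. We know of no earlier polynomial bound for a natural process in general Leontief or CES exchange economies.

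**Halving and query complexity.** The halving argument is standard in online learning [16]. Goldberg and Roth [12] showed that a central algorithm can find approximate equilibria of concisely represented games with polynomially many queries. Chen, Li and Yannakakis [4] use a fixed-point argument to find balanced queries for contraction maps, also without a bound on computation. In both works, one algorithm chooses the whole query and sees the whole answer. Random thresholds are a standard device for making rounding reproducible [13]. The proof of Theorem 3.3 derandomizes them over all models and histories at once.

**Learning in games.** The idea of playing a Bayesian equilibrium in each round and then updating comes from Jordan [14]. The assumption that the truth has positive prior probability is of the kind used by Kalai and Lehrer [15]. Players in these models know their own payoff functions and observe one another's actions, whereas our sellers do neither. Completely uncoupled dynamics [10, 2] have an information structure closer to ours and proceed by search. With a point-mass prior, (3) is a proximal point iteration [19], here applied without monotonicity.

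## Appendix B. Omitted Proofs for Section 3

### Proof of Lemma 3.1

Tables with entries in $[\delta_t,1]$ form a finite-dimensional cube. The weights $w^t$ sum to at most one, so the series defining $G_q$ converges uniformly and is continuous in $q$. Brouwer's theorem gives $q^t$. The fixed-point equation implies
$$q^t(j,h_j)<1\ \Rightarrow\ G_{q^t}(j,h_j)\le0,\qquad q^t(j,h_j)>\delta_t\ \Rightarrow\ G_{q^t}(j,h_j)\ge0.$$

Fix $j$ and $h_j$, and write $W=W_j^t(h_j)$. For a signal $s$, let $M_s$ be the part of $W$ that comes from pairs $(\theta,h)$ with $\operatorname{sgn}_{a_j^t}(\theta_j(q^t[h]))=s$. Summing Step 3 over the new signals of the other coordinates gives
$$W_j^{t+1}(h_js)=(1-2\nu)M_s+\nu(W-M_s)\le W.$$

Suppose that $j$ complains with $s=+$. Then $q^t(j,h_j)<1$. Each pair counted in $M_+$ has $\theta_j(q^t[h])>\delta_t/2$, so its clipped term in $G_{q^t}$ equals $1$. Every other clipped term is at least $-1$. Hence
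$$M_+-(W-M_+)\le G_{q^t}(j,h_j)\le0,$$
and so $M_+\le W/2$. It follows that
$$W_j^{t+1}(h_js)=\nu W+(1-3\nu)M_+\le W/2.$$
The case $s=-$ is symmetric. ∎

### Proof of Theorem 3.2

Let $h$ be the realized history after $T$ rounds, and let $k_j$ be the number of complaints of $j$ so far. The model $f$ predicts every signal in $h$, so $w^{T+1}(f,h)=\pi(f)$. Since $W_j^1\le1$, Lemma 3.1 gives
$$\pi(f)\le W_j^{T+1}(h_j)\le2^{-k_j}.$$
Thus $k_j\le H(f)$ for every $T$. Now sum over $j$ and apply (1). ∎

### Proof of Theorem 3.3

Let $K=\lceil6m^2/\gamma\rceil\le7m^2/\gamma$ and $\nu=1/K$. Thresholds will come from the grid
$$\mathcal A=\Big\{\frac\delta2+\frac{i\delta}{2K^2}:i=1,\dots,K^2\Big\}.$$
Distinct points of $\mathcal A\cup(-\mathcal A)$ are at distance at least $\delta/(2K^2)$, which exceeds $2\xi$.

A history $h$ determines the points $x^\tau$ played along it. Call $h$ *compatible* with $\theta$ if, for every $j$ and $\tau$, its signal equals $\operatorname{sgn}_{a_j^\tau}(u)$ for some $u$ with $|u-\theta_j(x^\tau)|\le\xi$. Let $D(\theta,h)$ be the number of its signals that differ from the prediction $\operatorname{sgn}_{a_j^\tau}(\theta_j(x^\tau))$. Summing over histories of length $t-1$, define
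$$Z^t=\sum_\theta\pi(\theta)\sum_{h\text{ compatible with }\theta}\nu^{-D(\theta,h)}.$$
Then $Z^1\le1$.

**Choice of thresholds.** The table $q^t$ does not depend on the thresholds of round $t$. Having fixed it, draw $a_1^t,\dots,a_m^t$ independently and uniformly from $\mathcal A$.

Fix a compatible pair $(\theta,h)$ and a coordinate $j$. The closed interval of radius $\xi$ around $\theta_j(q^t[h])$ contains at most one point of $\mathcal A\cup(-\mathcal A)$. So with probability at least $1-\nu^2$, the predicted signal is the only compatible one. Otherwise, at most one further signal is compatible. By independence,
$$\mathbb E\,Z^{t+1}\le(1+\nu^2\cdot\nu^{-1})^mZ^t=(1+\nu)^mZ^t.$$
Fix thresholds for which $Z^{t+1}\le(1+\nu)^mZ^t$. This choice does not involve $f$.

**Counting complaints.** Let $f$ be within $\xi$ of $\theta$, let $h$ be the realized history after $T$ rounds, and write $D=D(\theta,h)$. The history $h$ is compatible with $\theta$, so
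$$\pi(\theta)\,\nu^{-D}\le Z^{T+1}\le(1+\nu)^{mT}.$$
If $j$ has complained $k_j$ times, then Lemma 3.1 gives
$$2^{-k_j}\ge w^{T+1}(\theta,h)\ge\pi(\theta)\,\nu^D(1-2\nu)^{mT}\ge\pi(\theta)^2\Big(\frac{1-2\nu}{1+\nu}\Big)^{mT}.$$
For $\nu\le1/4$, we have $\log(1+\nu)\le2\nu$ and $-\log(1-2\nu)\le4\nu$. Hence $k_j\le2H(\theta)+6\nu mT$. The total number of complaints is at most
$$2mH(\theta)+6\nu m^2T\le2mH(\theta)+\gamma T.$$
Now apply (1). ∎

## Appendix C. Omitted Proofs for Section 4

### Proofs of Lemma 4.1 and Theorem 4.2

Let $p$ be an $m\delta$-strong solution, and fix $j$. Take $y_j=1$ and $y_k=\delta$ for $k\ne j$. Walras' law and $z\ge-1$ give
$$m\delta\ge z(p)\cdot(y-p)=z(p)\cdot y\ge z_j(p)-m\delta.$$
This proves the lemma. Part 1 of the theorem follows from Theorem 3.2 with $\delta_t=\varepsilon_t/(2m)$. Part 2 follows from Theorem 3.3 with $\delta=\varepsilon/(2m)$. ∎

### Proof of Corollary 4.3

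Put
$$\delta=\frac{\varepsilon}{2m},\qquad \xi=\frac{\gamma^2\varepsilon}{400m^5},\qquad \zeta=\frac{\xi\delta}{7m},\qquad \lambda=1+\ln\frac1\delta.$$
We construct a finite set of models that approximates every economy in the class within $\xi$ on $X_\delta$. We then apply Theorem 4.2(2) with the uniform prior.

The shares $s_{ij}$ are the softmax of the numbers $b_{ij}=\ln\alpha_{ij}+(1-\sigma_i)\ln p_j$. Since $\sum_k|\partial s_{ij}/\partial b_{ik}|\le1$, changing each $b_{ik}$ by at most $c$ changes each share by at most $c$.

**At most $n$ consumers.** Add consumers with zero endowments until there are exactly $n$, and normalize $\max_j\alpha_{ij}=1$. Let $\Lambda=(1+S)\lambda+\ln(m/\zeta)$, and raise every weight below $e^{-\Lambda}$ to $e^{-\Lambda}$. On $X_\delta$, this adds at most a $\zeta$ fraction to the denominator of $s_{ij}$, so it changes each share by at most $\zeta$.

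Next round each $\ln\alpha_{ij}$ to a multiple of $\zeta$, each $\sigma_i$ to a multiple of $\zeta/\lambda$, and each $e_{ij}$ to a multiple of $\zeta/n$. In total, each share changes by at most $3\zeta$, and the absolute changes in the incomes $p\cdot e_i$ sum to at most $m\zeta$. The original incomes sum to at most $m$, so (2) changes by at most $4m\zeta/\delta$.

The rounded formula is a continuous map, and hence a model. It has $n(2m+1)$ parameters. The number of possible values of each is polynomial in $nm(2+S)/(\varepsilon\gamma)$. This proves the first bound.

**Any number of consumers.** Rewrite (2) as
$$z_j(p)+1=\frac1{p_j}\sum_kp_k\sum_ie_{ik}\,s_{ij}(p).$$
For each $k$, sample $r$ consumers independently from the distribution $(e_{ik})_i$, and give each sampled copy $1/r$ units of commodity $k$.

Take a grid that is within $\zeta/(1+S)$ of every point of $X_\delta$ in logarithmic prices. At most $(2+(1+S)\lambda/\zeta)^m$ points are needed. By Hoeffding's inequality and a union bound, for some
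$$r=O\big(m\zeta^{-2}\log(m(2+S)\lambda/\zeta)\big)$$
there is a sample whose average shares are within $\zeta$ of $\sum_ie_{ik}s_{ij}(p)$, for all $j,k$ and all grid points $p$. They are then within $3\zeta$ throughout $X_\delta$.

The sampled economy has $mr$ consumers and is within $3m\zeta/\delta$ of $z$. Rounding it as above gives total error at most $7m\zeta/\delta=\xi$. The first bound with $n=mr$ proves the second claim. ∎

### Proof of Theorem 4.4

**The economies.** Group the commodities into $k=m/2$ pairs, and set $r_i=p_{2i-1}/(p_{2i-1}+p_{2i})$. There is one economy for each secret
$$s\in\Big\{\frac13+\frac l{3N}:l=0,\dots,N-1\Big\}.$$
Let $b_s:[0,1]\to[0,1]$ be continuous, equal to $1$ when $|r-s|\le1/(16N)$, and equal to $0$ when $|r-s|\ge1/(8N)$. Put $c_1=s$ and $c_i=s\,b_s(r_{i-1})$ for $i\ge2$. Define
$$g_i=\operatorname{clip}_{[-1,1]}\big(16N(c_i-r_i)\big),\qquad z_{2i-1}=(1-r_i)g_i,\qquad z_{2i}=-r_ig_i.$$
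This is an economy, and it is homogeneous of degree zero.

If $c_i=s$ and $|r_i-s|>1/(16N)$, then one commodity in pair $i$ has excess demand above $1/3$. By induction on $i$, every $\tfrac14$-equilibrium has $|r_i-s|\le1/(16N)$ for all $i$.

A central auctioneer can find $s$ by binary search on the sign of $z_1$. She then posts $r_i=s$ for all $i$, which is an exact equilibrium.

**The lower bound.** Let $K=\lfloor\log N/(4\log A)\rfloor$ and $T=kK$. We may assume $K\ge1$. Put $\tau_0=1$, and let $\tau_i$ be the first round in which $|r_i-s|<1/(8N)$, or $\infty$ if there is none. Before round $\tau_{i-1}$, the two sellers of pair $i$ see the history that they would see if $c_i$ were always zero. That history does not depend on $s$.

Call $s$ *fast at $i$* if $\tau_i\le\min(\tau_{i-1}+K,T)$. In that case, the value of $r_i$ in round $\tau_i$ is determined by $\tau_i$, by $\min(\tau_{i-1},\tau_i)$, and by at most $2K$ signals. This value determines $s$, because the secrets are $1/(3N)$ apart. So at most $T^2A^{2K}$ secrets are fast at $i$.

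We have $k^3\le N^{1/4}/8$, $K^2\le2^{K+1}\le2N^{1/4}$, and $A^{2K}\le N^{1/2}$. The number of secrets that are fast at some $i$ is therefore at most
$$kT^2A^{2K}=k^3K^2A^{2K}\le N/4.$$
For every other secret, induction gives $\tau_i>iK$ for all $i$. In particular $\tau_k>T$, so no $\tfrac14$-equilibrium is posted in the first $T$ rounds. ∎

### Proof of Theorem 4.5

**Existence.** Suppose that prices are defined through round $t-1$. For each $j$, the sets $C_j^t(\theta)$ form a finite partition of $\Theta$, and $p_j^{t-1}$ is constant on each cell. Assign one unknown price in $[\delta_t,1]$ to each seller and cell. The right side of (3) is then a continuous map from a finite-dimensional cube to itself, so Brouwer's theorem gives a solution.

In any solution, induction on $t$ shows that $p_j^t$ is constant on each cell $C_j^t$. It therefore depends only on seller $j$'s past observations.

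Now fix an economy $z\in\Theta$, and drop it from the notation.

**Forecast errors are summable.** Let $u^t=\bar z(p^t)-\hat z^t$. A model in $C_j^{t+1}$ gives seller $j$ a truncated excess demand within $\delta_t$ of the true one. Any other model gives a value within $2$ of it. Hence
$$|u_j^t|\le\delta_t+2\Big(1-\frac{\pi(C_j^{t+1})}{\pi(C_j^t)}\Big)\le\delta_t+2\ln\frac{\pi(C_j^t)}{\pi(C_j^{t+1})}.$$
Each of these cells contains $z$. The sum over $t$ telescopes, giving
$$E:=\sum_t\big(\|u^t\|_1+m\delta_t\big)\le2m\Big(1+\ln\frac1{\pi(z)}\Big).\tag{4}$$

**Price changes lower the price level.** Write
$$d^t:=p^t-p^{t-1}=\eta\hat z^t+b^t-c^t,$$
where $b^t\ge0$ is the correction at the floor and $c^t\ge0$ is the correction at the ceiling. If $b_j^t>0$, then $p_j^t=\delta_t$. Also $b_j^t\le\eta$, because $p_j^{t-1}\ge\delta_t$ and $\hat z_j^t\ge-1$. If $c_j^t>0$, then $p_j^t=1$.

Since $\bar z\le z$, Walras' law gives $p^t\cdot\bar z(p^t)\le0$. Thus $p^t\cdot\hat z^t\le\|u^t\|_1$, and
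$$\tfrac12\big(\|p^t\|^2-\|p^{t-1}\|^2+\|d^t\|^2\big)=p^t\cdot d^t\le\eta\|u^t\|_1+\eta m\delta_t-\|c^t\|_1.$$
Summing over $t$ and using $\|p^0\|^2\le m$ yields
$$\sum_t\big(\tfrac12\|d^t\|^2+\|c^t\|_1\big)\le\frac m2+\eta E.\tag{5}$$

**Shortages are square-summable.** Put $v_j^t=c_j^t/\eta+|u_j^t|$. Then $\bar z_j(p^t)\le|d_j^t|/\eta+v_j^t$, and also $\bar z_j(p^t)\le1$. Consequently
$$\big(\bar z_j(p^t)_+\big)^2\le\Big(\frac{|d_j^t|}\eta+\min(v_j^t,1)\Big)^2\le\frac{2(d_j^t)^2}{\eta^2}+2v_j^t.$$
Sum over $j$ and $t$, and use (5) and $\eta\le1$. The total is at most
$$\frac4{\eta^2}\Big(\frac m2+\eta E\Big)+2E\le\frac{2m}{\eta^2}+\frac{6E}\eta,$$
which is at most $B$ by (4). Each round that is not an $\varepsilon$-equilibrium contributes more than $\varepsilon^2$ to this total. ∎

### Proof of Proposition 4.6

The Scarf excess demand satisfies $p\cdot z(p)=0$ and $\sum_jz_j(p)/p_j=0$. So both of the $1$-strongly convex functions
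$$V_0(p)=\tfrac12\|p\|^2,\qquad V_1(p)=\tfrac12\|p\|^2-\sum_j\ln p_j$$
satisfy $\nabla V\cdot z=0$.

The set $Q=\{p\in\mathbb R^3_{++}:V_i(p)\le V_i(p^0)\text{ for }i=0,1\}$ is a compact convex subset of $(0,1)^3$. Choose $\rho>0$ so that the closed $\rho$-neighborhood $Q'$ of $Q$ also lies in $(0,1)^3$. On $Q'$, let $L$ be a Lipschitz constant of $z$, and let $M\ge1$ bound the Hessians of $V_0$ and $V_1$. Take $\eta$ small enough that $\eta\max_{Q'}\|z\|\le\rho$ and $M\eta^2L^2\le1/2$.

Suppose that $p^t\in Q$. Then $q^t$ and $p^{t+1}$ lie in $Q'$, and $\|p^{t+1}-q^t\|\le\eta^2L\|z(p^t)\|$. For either function $V$, let $D_V(a,b)=V(a)-V(b)-\nabla V(b)\cdot(a-b)$. Since $\nabla V(q^t)\cdot(p^{t+1}-p^t)=0$,
$$V(p^{t+1})-V(p^t)=D_V(p^{t+1},q^t)-D_V(p^t,q^t)\le\frac{\eta^2}2\big(M\eta^2L^2-1\big)\|z(p^t)\|^2\le-\frac{\eta^2}4\|z(p^t)\|^2.$$
Hence $p^{t+1}\in Q$. Summing the inequality for $V_0$ gives $\sum_t\|z(p^t)\|^2\le2/\eta^2$.

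Every limit point of $p^t$ is therefore a strictly positive zero of $z$. Such a zero has $p_{j-1}=p_{j+1}$ for all $j$, so it is a multiple of $(1,1,1)$. Since $\|p^t\|$ is nonincreasing, there is only one limit point. ∎
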